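# The Price of Holes in Gathering Particles with Uniform External Forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider particles in a polyomino of diameter $D$ that all obey the same unit-step commands and merge when they meet. Without holes, two particles can be merged by $D$ commands. With holes, the worst case was only known to lie between roughly $\frac32D$ and $O(D^2)$. We ask whether holes can cost more than a constant factor.

They can: there are thin polyominoes (those without a $2\times2$ square) with a single hole in which two particles need $\Omega(D\log D)$ commands. This is tight for thin polyominoes. In contrast, $O(D)$ commands merge two particles in every thin polyomino with a junction, and in every polyomino scaled by a factor of two, however many holes there are. For arbitrary polyominoes, we lower the upper bound to $O(D^{5/3})$.

## 1 Introduction

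Drug-carrying microparticles are too small to be steered individually. A magnetic field moves all of them in the same way, and only contact with a vessel wall changes their relative positions. The known strategies with worst-case guarantees collect such a swarm by merging two particles at a time, so the cost of one merge determines their performance.

In a workspace without holes, one particle can chase the other into a dead end. A hole provides a loop along which the second particle can flee, driven by the very commands that move its pursuer. We would then like one particle to wait while the other one catches up. This paper studies when waiting is possible and what it costs.

**Pair Gathering**

*Given:* A polyomino $P$ of diameter $D$, possibly with holes, and two particles in $P$.
*Task:* Merge the particles with few commands. Do $O(D)$ commands always suffice?

### 1.1 Related work.

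Mahadev et al. [5] showed that particles in a polyomino can always be gathered. The closest work is by Becker et al. [1]. They merge two particles with $D$ commands in polyominoes without holes and with $O(D^2)$ commands in general, and they give instances that need $\frac32D-O(\sqrt D)$ commands. For a whole swarm and $k$ convex corners, they obtain $O(kD)$ without holes and $O(kD^2)$ in general. We are not aware of later improvements.

Fekete et al. [3] study gathering when particles slide as far as possible. Their lower bound is quadratic in the number of corners and relies on these maximal moves. Shahrokhi et al. [6] use wall friction to hold one robot while another moves. Keller et al. [4] exploit scaling by two for assembling shapes.

We also borrow two ideas from string matching. Witnesses against shifts of a word go back to Vishkin [7]. Our algorithm for rings anchors a particle at a position without short repetitions, in the spirit of Crochemore and Perrin [2].

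### 1.2 Preliminaries.

A *polyomino* $P$ is a finite set of *pixels* in $\mathbb Z^2$ whose adjacency graph is connected. Distances and the diameter $D$ refer to this graph, and $k$ is the number of convex corners of $P$. We identify the *commands* $u,d,l,r$ with the four unit vectors. A pixel $x$ is *$a$-blocked* if $x+a\notin P$. Command $a$ moves a particle from $x$ to $x+a$, unless $x$ is $a$-blocked, in which case the particle stays. Particles do not obstruct each other. A sequence is *gathering* if it brings all particles to one pixel. To *walk* a particle along a path means to issue the directions of the path's edges.

A *junction* is a pixel with at least three neighbors. A polyomino is *thin* if it contains no $2\times2$ square. A *ring* is a thin polyomino whose adjacency graph is a cycle. A polyomino is *2-scaled* if it arises from another one by replacing each pixel with a $2\times2$ *block*. This amounts to allowing half steps in the original polyomino.

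We number the pixels of a ring as $p_i$, $i\in\mathbb Z$, with period $N=2D$. Its *word* is $w(i)=p_{i+1}-p_i$, and we track particles by their indices. Command $a$ sends $i$ to $i+1$ if $w(i)=a$, to $i-1$ if $w(i-1)=-a$, and to $i$ otherwise. This map is nondecreasing, because exchanging $i$ and $i+1$ would require $w(i)=a=-a$.

Thus, for a *rear* particle at $i$ and a *front* particle at $j\in[i,i+N]$, the *gap* $j-i$ stays in $[0,N]$. The particles are merged exactly when the gap is $0$ or $N$.

### 1.3 Our contribution.

- We construct rings in which two particles need $\Omega(D\log D)$ commands (Theorem 1).
- We gather all particles in any ring with $O(D\log k)$ commands (Theorem 2), and two particles in any other thin polyomino with $O(D)$ commands (Theorem 4). Hence, the worst case for two particles in thin polyominoes is $\Theta(D\log D)$.
- We merge two particles in any 2-scaled polyomino with $O(D)$ commands (Theorem 5).
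- We merge two particles in any polyomino with $O(D^{5/3})$ commands (Theorem 6). We do not know whether this bound is tight.

For whole swarms, this extends the bound $O(kD)$ to thin and to 2-scaled polyominoes with holes, and it improves the general bound to $O(kD^{5/3})$.

## 2 A superlinear lower bound for thin polyominoes

In a ring, the gap can only drop below $c$ at a place where the word differs from its shift by $c$. We build a ring, in the manner of a quadratic Koch curve, in which visiting such places for successive values of $c$ forces detours on many scales.

**Theorem 1.** *There are rings of arbitrarily large diameter $D$ in which every gathering sequence for two antipodal particles has length $\Omega(D\log D)$.*

**Proof.** We read words over $\{u,d,l,r\}$ as lattice paths, and we extend the words of closed paths periodically. Let $\mu_m$ repeat every letter $m$ times. Let
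$$\kappa(r)=r^7u^2l^2u^2r^6d^2l^2d^2r^7,$$
and define $\kappa(u),\kappa(l),\kappa(d)$ by rotation. Each $\kappa(a)$ has 32 letters and contains all twelve two-letter words whose letters are not opposite.

The path $\kappa(r)$ is simple and leads from $(0,0)$ to $(16,0)$. Except for its ends, it lies in the open diamond $|y|<\min(x,16-x)$. The corresponding diamonds around different edges of the grid $16\mathbb Z^2$ are disjoint. Hence, a simple closed path remains simple and closed if each letter $b$ is replaced by $\kappa(b)$ or by $b^{16}$.

To define $\tau(a)$, take $\mu_{1000}(\kappa(a))$ and mark one factor $r^{1000}$. Replace each marked letter by $r^{16}$ and each other letter $b$ by $\kappa(b)$. The substitution $\tau$ preserves simple closed paths and has the following properties.

- All four words $\tau(a)$ have the same length $M$.
- Each $\tau(a)$ contains the factor $r^{16000}$ and a factor $\kappa(b)$.
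- Any 64 consecutive letters of a word $\tau(w)$ include an $r$.

Let $\nu(j)$ be the exponent of the largest power of two dividing $j$, and let $m_j=10\cdot4^{\nu(j)}$. For $K\ge1$, define
$$W_K=ruld,\qquad W_{j-1}=\mu_{m_j}(\tau(W_j))\quad(j=K,\dots,1).$$
The path $W_0$ is a simple closed path scaled by $m_1=10$, so its vertices form a ring $P$ with a single hole.

Put $\lambda_0=1$ and $\lambda_j=Mm_j\lambda_{j-1}$. Each letter of $W_j$ expands to a factor of $W_0$ of length $\lambda_j$ that depends only on that letter. We have $D=2\lambda_K$. Since $\sum_{j\le K}\nu(j)\le K$, it follows that $K=\Theta(\log D)$.

For real $y$, write $w(y)=w(\lfloor y\rfloor)$. We call $y$ a *witness* for an integer $c$ in $w$ if $w(y)\ne w(y+c)$.

**Claim A.** *A gathering sequence of length $\ell$ for two antipodal particles yields integer witnesses $y(c)$ for $c=1,\dots,D$ in $W_0$ with $\sum_c|y(c+1)-y(c)|\le\ell+D$.*

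By exchanging the roles of the particles if necessary, we may assume that the gap goes from $D$ to $0$. Consider the first command after which the gap is less than $c$, and let $i$ be the position of the rear particle before it. If neither $i-1$ nor $i$ were a witness for $c$, the command would displace positions $i$ and $i+c$ equally. By monotonicity, the gap would remain at least $c$. So we can choose $y(c)\in\{i-1,i\}$. These commands occur in order of decreasing $c$, possibly with ties, and the rear particle travels at most $\ell$ in total. This proves the claim.

Next, we show that witnesses cannot follow a straight line.

**Claim B.** *Let $w=\mu_m(\tau(w'))$ for a simple closed path $w'$. Let $s\in\mathbb R$ satisfy $\sigma:=\max(|s|,|s+1|)\le m/10$, and let $L=\lceil2Mm/\sigma\rceil$. If $y(c)$ is a witness for $c$ in $w$ for all $c=c_0,\dots,c_0+L$, then*
$$\sum_{c=c_0}^{c_0+L-1}|y(c+1)-y(c)-s|\ge m/10.$$

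For real $c\in[c_0,c_0+L]$, consider the moving points $x(c)=y(c_0)+s(c-c_0)$ and $x(c)+c$. It suffices to find an integer $c$ in this interval with
$$w(x(c)+t)=w(x(c)+c+t)\quad\text{for all }|t|\le m/10,\tag{1}$$
because then $|y(c)-x(c)|>m/10$.

Call the intervals $[im,(i+1)m)$ *cells*. The word $w$ is constant on each cell, and the cells spell $\tau(w')$. The faster point has speed $\sigma$, so it traverses all cells of some $\tau(a)$.

First, let the slower point have speed at least $\sigma/128$. While the faster point traverses the inner 15998 cells of $r^{16000}$, the slower one travels more than $66m$. It therefore passes the midpoint of an $r$-cell. Rounding this value of $c$ to an integer moves both points by at most $m/20$. Both sides of (1) then equal $r$.

Now let the slower point have speed less than $\sigma/128$. While the faster point traverses the 32 cells of a factor $\kappa(b)$, the slower one travels less than $m/4$. So it stays within $3m/4$ of some cell boundary $z$. The two letters that meet at $z$ also meet, in the same order, at a cell boundary $z'$ inside this factor.

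The signed offset of the faster point from $z'$ covers $[-m,m]$. By continuity, it equals the offset of the slower point from $z$ for some $c$. This $c$ is $\pm(z'-z)$, hence an integer. Since $3m/4+m/10<m$, it satisfies (1). This proves the claim.

We add up these deviations over all scales with a convex potential, as is common for martingales. Take the witnesses from Claim A. An *interval of level $j$* is an interval $J=[\alpha\lambda_j,(\alpha+1)\lambda_j]\subseteq[\lambda_K,2\lambda_K]$ with $\alpha\in\mathbb Z$. Its *slope* is the mean of the $\lambda_j$ increments $y(c+1)-y(c)$ within $J$, and $V(J)$ is the mean of their absolute values. Let
$$F(s)=|s|-\sqrt{1+|s|},\qquad\eta=\frac1{180M},\qquad\varepsilon=\frac{\eta^2}{144}.$$
The function $F$ is convex and at least $-1$.

**Claim C.** *An interval $J$ of level $j$ and slope $s$ satisfies $V(J)\ge F(s)+\varepsilon j$.*

We use induction on $j$. Let $S=1+|s|$, and let $q$ be the least power of two with $q\ge\sqrt S$, so $q<2\sqrt S$. If $j\le q$, then $V(J)\ge|s|=F(s)+\sqrt S\ge F(s)+j/2$.

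Otherwise, choose a multiple $i$ of $q$ with $j-q\le i\le j-1$. Then $m:=m_i\ge10S$, and $\sigma=\max(|s|,|s+1|)$ lies in $[S/3,S]$. Split $J$ into its $n=\lambda_j/\lambda_{i-1}$ intervals of level $i-1$. Their slopes $s_1,\dots,s_n$ have mean $s$.

Equal letters have equal expansions, so $y(c\lambda_{i-1})/\lambda_{i-1}$ is a witness for $c$ in $W_{i-1}$. The increments of these witnesses are the slopes $s_h$. With $L$ as in Claim B, we have $L\le3Mm/\sigma\le M^2m\le n$. Applying Claim B to $\lfloor n/L\rfloor\ge n/(2L)$ consecutive windows gives
$$\frac1n\sum_h|s_h-s|\ge\frac m{20L}\ge\frac\sigma{60M}\ge\eta S.\tag{2}$$

Let $g$ be a subgradient of $F$ at $s$, and let $B(t)=F(t)-F(s)-g(t-s)\ge0$. For $t\neq0$ with $|t-s|\le S$, we have $F''(t)=\frac14(1+|t|)^{-3/2}\ge S^{-3/2}/12$. By convexity, once $|t-s|\ge\eta S/2$, the function $B$ grows away from $s$ at rate at least $\eta/(24\sqrt S)$. Hence, for all $t$,
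$$B(t)\ge\frac{\eta}{24\sqrt S}\Big(|t-s|-\frac{\eta S}2\Big).$$
With (2), this yields $\frac1n\sum_hF(s_h)\ge F(s)+\eta^2\sqrt S/48=F(s)+3\varepsilon\sqrt S$. The induction hypothesis now gives
$$V(J)\ge F(s)+3\varepsilon\sqrt S+\varepsilon(i-1)\ge F(s)+\varepsilon j,$$
because $j-(i-1)\le q+1\le3\sqrt S$. This proves the claim.

For $J=[\lambda_K,2\lambda_K]$, Claims A and C give $\ell+D\ge\frac D2(\varepsilon K-1)$. Thus, $\ell=\Omega(D\log D)$. ∎

## 3 Algorithmic approaches

We first show that Theorem 1 is tight for rings. We then describe two ways to make a particle wait at constant overhead, before turning to arbitrary polyominoes.

### 3.1 Gathering in rings

**Theorem 2.** *For any set of particles in a ring, there is a gathering sequence of length $O(D\log k)\subseteq O(D\log D)$.*

**Proof.** Let $p_0$ be the lexicographically largest pixel. We may assume that there are particles at $0$ and $N-1$. By monotonicity, reducing their gap to zero gathers all particles. Walking the rear particle forward or the front particle backward never increases the gap.

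For $0<j<N$, let $\rho(j)$ be the least $|t|$ with $p_{j+t}-p_j\ne p_t-p_0$. The choice $t=-j$ shows that $\rho(j)<N$, as no pixel is larger than $p_0$.

Each round starts with the particles at $0$ and $j$. Choose $t$ attaining $\rho(j)$.

**Phase 1.** If $t>0$, walk the rear particle $t$ steps forward. Otherwise, walk the front particle $|t|$ steps backward. The other particle keeps pace in all steps but the last, so the gap decreases.

**Phase 2.** If the rear particle has a negative index, walk it to $0$. Otherwise, walk the front particle backward until the rear one is at $0$ or the gap vanishes.

After Phase 1, the rear particle is within $\rho(j)$ of $0$. So a round takes at most $2\rho(j)$ commands plus the decrease of the gap. No value of $j$ occurs twice, and the total is at most $N+2\sum_j\rho(j)$.

Suppose $\rho(j)>R\ge1$. Then $p_j$ is lexicographically largest among $p_{j-R},\dots,p_{j+R}$. Two such indices $j$ differ by more than $R$, so there are at most $2N/R$ of them. Moreover, the ring turns at $p_j$ just as it does at $p_0$, so there are at most $k$ of them. Therefore,
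$$\sum_j\rho(j)\le N+\sum_{R=1}^N\min(k,2N/R)=O(N\log k).\qquad∎$$

### 3.2 Waiting at a junction

A particle cannot wait at a junction while the other one occupies the same position in an identical junction. The following lemma breaks this symmetry.

**Lemma 3.** *Let $X\subseteq P$ be nonempty and contain no two adjacent pixels. For any two particles in distinct pixels, there is a sequence of at most $2D$ commands after which exactly one of them is in $X$.*

**Proof.** Walk the lexicographically smaller particle along a shortest path to the largest pixel. The other particle cannot copy all moves. Let $a$ be the first command for which it is blocked, say at $x$, while the walker moves from $y$ to $y+a$. Both pairs $(x,y)$ and $(x,y+a)$ are reachable within $D$ commands.

If the two pixels of either pair have different distances to $X$, walk the closer particle to $X$ along a shortest path. Otherwise, let $C$ walk a particle from $x$ to $X$ along a shortest path. If $C$ took both $y$ and $y+a$ to $X$, it would never be blocked for either, and $X$ would contain adjacent pixels. So $C$ succeeds for one of the pairs. ∎

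**Theorem 4.** *For any two particles in a thin polyomino that is not a ring, there is a gathering sequence of length $O(D)$.*

**Proof.** If $P$ has no junction, it is a path, and walking one particle to the end beyond the other merges them. Otherwise, we keep a particle $\pi'$ near a junction $c$, while the other particle $\pi$ follows a shortest path to $c$ with $O(1)$ commands per edge. We use thinness throughout in the following form:

*If $x,x+a,x+b\in P$ with $a\perp b$, then $x+a$ is $b$-blocked.*

**Case 1: Some pixel has four neighbors.** No two such pixels are adjacent. By Lemma 3, we may assume that $\pi'$ is at such a pixel $c$ and that $\pi$ is not. Then $\pi$ has a blocked direction $b$ and a free direction perpendicular to it. We issue $b$.

Now $\pi$ has a neighbor along one axis, and $\pi'$ is next to $c$ along the other axis. In this situation, $\pi$ can move along its axis while $\pi'$ stays.

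Suppose that $\pi$ has to change axes at a pixel $t$. Let $t+a$ be a neighbor along the current axis, and let $e$ point from $\pi'$ to $c$. If $t+e\in P$, then $\langle e,a,-e\rangle$ returns $\pi$ to $t$ and puts $\pi'$ at $c+a$, as required. Otherwise, $t-e\in P$, and $\langle e,e\rangle$ moves only $\pi'$, to the opposite side of $c$. Then the previous maneuver applies.

When $\pi$ reaches $c$, the particles are adjacent. At most $D$ equal commands along their common line merge them.

**Case 2: No pixel has four neighbors.** Write $x_i=x+i\cdot r$. A *fork* is a pixel whose free directions are exactly $l,r,u$. A fork $x$ is *good* if neither $x_1$ nor $x_2$ is a pixel of $P$ with both a right and a vertical neighbor. After a rotation, some junction has both horizontal neighbors. After a vertical reflection if necessary, a rightmost such junction is a good fork.

No two forks are adjacent. By Lemma 3, we may assume that $\pi'$ is at a good fork $c$, and that $\pi$ is at a pixel $t$ that is not a good fork. We write *states* as pairs (position of $\pi$, position of $\pi'$).

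Let $v=c+u$. The pixel $v$ is $l$- and $r$-blocked, $c$ is $d$-blocked, and $c_{\pm1}$ are $u$-blocked. As $c$ is good, one of the following holds.

- (I) $c_1$ is $r$-blocked.
- (II) $c_1$ has no vertical neighbor, and $c_2\in P$ is $r$-blocked.
- (III) $c_1,c_2\in P$ have no vertical neighbors.

We may assume that $t$ is not a fork at all. Indeed, if $t$ is a fork that is not good, there are $i\in\{1,2\}$ and $b\ne l$ such that $c_i,t_i\in P$, the pixel $c_i$ is $b$-blocked, and $t_i$ is not. The sequence $r^i\,b\,l^i$ returns $\pi'$ to $c$. It leaves $\pi$ at the $u$-blocked pixel $t_1$ if $b=r$, and at the $l$-blocked pixel $t_i+b$ otherwise. Neither is a fork.

**Claim.** *If $t$ is not a fork and has a horizontal neighbor $t+a$, then at most four commands lead from $(t,c)$ to $(t,v)$.*

If $t$ is $u$-blocked, use $\langle u\rangle$. If $t$ has a lower neighbor, use $\langle d,u\rangle$. Otherwise, $t$ is $(-a)$-blocked because it is not a fork, and we use $\langle-a,a,u,-a\rangle$. This proves the claim.

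We call $\pi$ *ready* to move

- horizontally, if $\pi'$ is at $v$;
- up, if $\pi'$ is at $c_1$ or $c_{-1}$;
- down, if $\pi'$ is at $c$, or if $\pi'$ is at $v$ and $\pi$ has a horizontal neighbor.

After making the move, $\pi$ is still ready for the same direction. It remains to handle a turn of the path at a pixel $t$.

*From horizontal to down.* In state $(t,v)$, the particle $\pi$ is already ready.

*From horizontal to up.* The state is $(t,v)$, and $t$ has a horizontal neighbor $t+a$. If $t$ has a lower neighbor, $\langle d,a,u\rangle$ leads to $(t,c+a)$. If it has none and is $(-a)$-blocked, $\langle d,-a\rangle$ leads to $(t,c-a)$.

Otherwise, $t$ is a fork. If $t_{-1}$ is $d$-blocked, $\langle l,d,r\rangle$ leads to $(t,c_1)$. If not, $\langle l,d,r,u\rangle$ leads to $(t_{-1},c_1)$. From there we reach $(t,c_1)$ by $\langle r\rangle$ in case (I), by $\langle r,r,l\rangle$ in case (II), and by $\langle r,u,l,d\rangle$ in case (III).

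*From up to horizontal.* Before $\pi$ enters $t$, the state is $(t+d,c+b)$ with $b\in\{l,r\}$. If $t+d$ is $(-b)$-blocked, use $\langle-b,u\rangle$. Otherwise, $t$ is $(-b)$-blocked, and we use $\langle u,-b,d,u\rangle$. Both sequences lead to $(t,v)$.

*From down to horizontal.* If $t$ is not a fork, entering it gives $(t,c)$, and the claim applies. If $t$ is a fork, then $t+u$ has no horizontal neighbor, so the state before entering is $(t+u,c)$. Here $\langle r,d\rangle$ leads to $(t,c_1)$ or to $(t,c_1+d)$. The latter requires case (I), and then $\langle l,u,r\rangle$ leads on to $(t,c_1)$. From $(t,c_1)$, the sequence $\langle l,u,r\rangle$ leads to $(t,v)$.

The walk starts in a state $(t,c)$ where $t$ is not a fork. If $t$ has a horizontal neighbor, the claim gives $(t,v)$, from which we can get ready for any first edge as above. Otherwise, $\pi$ is ready to move down, and the command $r$ makes it ready to move up.

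If $\pi$ finally enters $c$ from above, the particles merge. If it enters horizontally, the state is $(c,v)$, and $d$ merges them. ∎

In particular, attaching a single pixel to the middle of a side of a ring from Theorem 1 reduces the cost for two particles to $O(D)$.

### 3.3 Waiting at a reflex corner

With half steps, neither thinness nor a junction is needed. We let the walking particle drag the other one along, and we undo this displacement whenever the walker passes a suitable reflex corner. A path is *monotone* if it uses no two opposite directions.

**Theorem 5.** *For any two particles in a 2-scaled polyomino, there is a gathering sequence of length $O(D)$.*

**Proof.** Let $Q$ be the polyomino of blocks, which has diameter at most $D$. If $Q$ is a rectangle, $l^Du^D$ is gathering, so we assume that it is not.

A particle is in the *front half* of its block for direction $a$ if the next position in direction $a$ is outside the block. The particles are *staggered* in an axis if their coordinates in this axis have different parities. A *block step* of $\pi$ to an adjacent block in direction $a$ issues $a$ once or twice, until $\pi$ has just entered that block.

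During a block step, the other particle $\pi'$ advances by at most one block. If the particles were staggered in this axis, or if $\pi'$ is blocked during the step, then $\pi'$ ends in the front half. As $\pi$ ends in the other half, they are staggered afterwards. The other axis is unaffected.

**Phase 1: Staggering in both axes.** By symmetry, we may assume that the particles have different heights. Walk the lower one by block steps to a topmost block. If they were not vertically staggered, the upper one started in a higher row of blocks and is blocked during some vertical step. So they are vertically staggered now.

Since $Q$ is not a rectangle, after reflections there is a block $z$ with $z+l,z+d\in Q$ and $z+l+d\notin Q$. Walk $\pi$ by block steps to $z+d$ and then to $z$. Now $\pi$ is in a lower half and $\pi'$ is in an upper half.

If they are not horizontally staggered, bring both into the left halves of their blocks with at most one command. If $\pi'$ is then $l$-blocked, the command $l$ moves only $\pi$. Otherwise, we issue $\langle d,l\rangle$, where $d$ moves both particles and $l$ moves only $\pi'$. They are now staggered in both axes, after $O(D)$ commands.

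**Phase 2: Approaching.** Let $h$ be the block of $\pi'$, and fix a shortest path in $Q$ from the block of $\pi$ to $h$. While the remaining path is not monotone, consider its first step that is opposite to an earlier one. Up to symmetry, the path begins with $A\,u\,r^i\,d$, where $A\in\{u,r\}^*$ and $i\ge1$.

Of the positions directly below the run $r^i$, the first and the last are in $Q$. They are not all in $Q$, as the path is shortest. Hence, the run contains a block $z$, other than its first, with $z+l,z+d\in Q$ and $z+l+d\notin Q$.

Walk $\pi$ to $z$ by block steps. Meanwhile, $\pi'$ follows a path of $u$- and $r$-steps in $Q$ that is no longer. The last vertical step of $\pi$ is $u$ and its last horizontal step is $r$. Thus, $\pi$ ends in the lower left pixel of $z$, and $\pi'$ ends in the upper right pixel of its block.

In this position, each of the sequences
$$\langle d,l,l,u\rangle\qquad\text{and}\qquad\langle l,d,d,r\rangle$$
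returns $\pi$ to its pixel, because the missing block stops the two middle commands. They move $\pi'$ to the upper right pixel of the block to its left or below it, respectively, provided that block exists. So we can retrace the path of $\pi'$ to $h$ while $\pi$ waits. The particles remain staggered, and we have spent at most six commands per block of progress.

**Phase 3: Chasing.** Once the remaining path in $Q$ is monotone, there is a monotone path in $P$ from $\pi$ to $\pi'$. This is clear if the blocks of the path form a rectangle. Otherwise, the path uses two directions, say $u$ and $r$, and block steps along it lead to the lower left pixel of $h$.

Repeatedly issue the first direction of the connecting path, delete it from the path, and append it if $\pi'$ moves. Until the particles merge, $\pi$ advances in every step along a monotone path. Such a path is shortest, so this takes at most $D$ commands. ∎

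### 3.4 A subquadratic bound for all polyominoes

The strategy Move-To-Extremum of Becker et al. [1] repeatedly walks a particle to an extreme pixel. Their analysis shows that each round reduces the sum of the two distances to this pixel. We keep this potential, choose the pixel on an enclosing circle, and show that few rounds can make little progress.

**Theorem 6.** *For any two particles in a polyomino, there is a gathering sequence of length $O(D^{5/3})$.*

**Proof.** Fix any pixel $z$, and let $o$ be a pixel at maximum Euclidean distance $R\le D$ from $z$. Take $o$ as the origin, and define the *depth* of $x$ as $h(x)=\langle x,z\rangle/R$. For $x\in P$, the inequality $\|x-z\|\le R$ gives
$$\|x\|^2\le2R\,h(x).\tag{3}$$

Walk one particle to $o$. In each subsequent round, walk the particle that is not at $o$ to $o$ along a shortest path.

Let round $i$ start with the particles at $o$ and $x_i\ne o$, and let $\ell_i=\operatorname{dist}(x_i,o)$. Suppose that the particle starting at $o$ is blocked $g_i$ times. It ends at $x_{i+1}$, and the commands of the round sum to $-x_i$. Therefore,
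$$\ell_{i+1}\le\ell_i-g_i\qquad\text{and}\qquad\|x_i+x_{i+1}\|\le g_i.$$
With (3), we obtain $0<h(x_i)\le h(x_i)+h(x_{i+1})\le g_i$. In particular, $g_i\ge1$ and $\sum_ig_i\le D$.

Charge round $i$ to the first $g_i$ pixels of the shortest path from $x_i$ to $o$. Their distances to $o$ lie in $(\ell_{i+1},\ell_i]$, so no pixel is charged twice. Their depths are less than $2g_i$.

Consider the rounds with $g\le g_i<2g$, for a power of two $g$. By (3), their charged pixels lie in a rectangle with sides $4g$ and $2\sqrt{8Dg}$, which contains $O(g\sqrt{gD})$ lattice points. Hence, there are $O(\sqrt{gD})$ such rounds. There are also at most $D/g$ of them.

Summing the first bound over $g\le D^{1/3}$ and the second over $g>D^{1/3}$ gives $O(D^{2/3})$ rounds. Each has at most $D$ commands. ∎

### 3.5 Upper bounds for whole swarms

By [1, Lemma 9], every configuration can be reduced to at most $k/4$ occupied pixels with $2D$ commands. We then apply Theorem 2, or merge pairs by Theorems 4, 5 and 6.

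**Corollary 7.** *For any set of particles in a polyomino with diameter $D$ and $k$ convex corners, there is a gathering sequence of length $O(kD^{5/3})$. If the polyomino is thin or 2-scaled, there is one of length $O(kD)$.*

As every pixel may be occupied initially, these bounds also hold when the positions of the particles are unknown.

## 4 Conclusions

Holes can slow down the merging of two particles by more than a constant factor. For thin polyominoes, the worst case is $\Theta(D\log D)$, and only rings exceed linear length. Both a junction in a thin polyomino and half steps in an arbitrary one let a particle wait at constant overhead. The lower bound is asymptotic, and the constant in our proof is very small.

For arbitrary polyominoes with unit steps, the worst case remains between $\Omega(D\log D)$ and $O(D^{5/3})$. A stronger lower bound would have to use polyominoes that are neither thin nor 2-scaled. It is also open whether the factor $k$ in Corollary 7 can be reduced by merging many pairs at once.
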